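# Five replicates are necessary and sufficient to test the negative binomial model for RNA-seq counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The most widely used tools for RNA-seq analysis assume that the counts of each gene are negative binomial, with a gene-specific mean and dispersion. A typical experiment has too few replicates to check this assumption on any single gene, but it measures thousands of genes. We determine how many replicates are needed to check it across genes, when each gene may follow its own, completely unspecified, count distribution. The answer is five. If five replicates have the joint law of a population of negative binomial genes, then almost every gene is negative binomial. This yields a goodness-of-fit test with finite-sample level that is consistent against every departure affecting a positive fraction of the genes. With four replicates no such test exists, however many genes are observed. If the null model bounds the dispersions away from zero, four replicates suffice, and three do not in general.

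## 1 Introduction

RNA-seq measures gene expression through counts, and much of its analysis rests on a distributional assumption about them. Both edgeR (Robinson et al., 2010) and DESeq2 (Love et al., 2014) take each gene to be negative binomial and share information across genes to estimate dispersions. Other methods model only the mean-variance relationship (Law et al., 2014). Agniel and Hejblum (2017) proposed a variance component score test that avoids a parametric count model. They attributed part of the poor behavior of negative binomial methods in their simulations to departures from that model. Li et al. (2022) raised a similar concern for large human studies. Choosing between these approaches would be easier if the assumption could be checked on the experiment at hand.

Existing checks assess fit gene by gene, and sometimes combine the results afterwards (Esnaola et al., 2013; Mi et al., 2015; Hawinkel et al., 2020). Gierliński et al. (2015) used 48 replicates per condition for this purpose. With few replicates, information must be pooled across genes, and a difficulty arises. Departures in different genes can cancel, and what is left can be absorbed by the unknown distribution of means and dispersions.

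The closest theoretical work is that of Vandermeulen and Scott (2019) on grouped samples. They showed that a mixture with $m$ components is determined among finite mixtures by groups of size $2m$, and by groups of size four when the components are linearly independent. Distinct negative binomial laws are linearly independent (Yakowitz and Spragins, 1968), which suggests the answer four. But a model with gene-specific parameters has no bound on its number of components, and four turns out to be wrong. In a related direction, Newman (2026) showed that an infinite exchangeable sequence with a spherically symmetric triple is rotatable. We know of no such result for the two-parameter negative binomial family. Eliminating both parameters from its defining recursion leaves cubic equations, so the usual device of showing that a square has mean zero would call for six replicates.

In this article we find the exact number, with three contributions. First, five replicates determine a negative binomial population among all populations of count distributions, without any moment or boundedness condition. Second, four replicates do not. Third, the threshold drops to four when dispersions are bounded below.

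Section 2 describes the test and states the results. Section 3 derives its properties, and Section 4 constructs the populations that show the thresholds to be sharp. Section 5 discusses limitations. Technical proofs are given in the Supplementary Material.

## 2 Goodness-of-fit test across genes

### 2.1 Problem setup

Let $\mathcal P$ be the set of probability mass functions on $\mathbb N=\{0,1,\dots\}$, with the $\ell^1$ distance. For genes $j=1,\dots,P$ we observe independent vectors $Y_j=(Y_{j1},\dots,Y_{jn})$, whose $n$ replicates are i.i.d. with law $p_j\in\mathcal P$.

For $p\in\mathcal P$, write $g(u)=\sum_k p(k)(1-u)^k$. The negative binomial law $p_\theta$, with $\theta=(\mu,\beta)\in(0,\infty)^2$, has
$$g_\theta(u)=(1+\beta u)^{-r},\qquad r=\mu/\beta .$$
Its mean is $\mu$ and its variance is $\mu+\phi\mu^2$, where $\phi=1/r$ is the dispersion. We include the Poisson limits $\theta=(\mu,0)$, $\mu\ge0$, for which $g_\theta(u)=e^{-\mu u}$. In particular $\theta=0$ is an unexpressed gene. Let $\Theta$ be this parameter set and $\mathcal N$ the corresponding family. For $\phi_0>0$, let $\mathcal N_{\phi_0}$ consist of the laws with $\phi\ge\phi_0$, together with $\theta=0$. Put $\mathcal N_0=\mathcal N$.

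We use two descriptions of $p_\theta$. First, $g_\theta$ is the Laplace transform of the gamma law $\gamma_\theta$ with shape $r$ and rate $\lambda=1/\beta$. When $\beta=0$, $\gamma_\theta$ is the point mass at $\mu$ and $\lambda=\infty$. Second, $p_\theta$ satisfies the recursion of Katz (1965),
$$(k+1)p(k+1)=(a+qk)\,p(k),\qquad k\ge0, \tag{1}$$
with $a=\mu/(1+\beta)$ and $q=1/(1+\lambda)$.

Conversely, any $p\in\mathcal P$ satisfying (1) with $a\in\mathbb R$ and $q\in[0,1]$ lies in $\mathcal N$. Indeed $p(0)>0$, so $a\ge0$. If $a=0$ the gene is unexpressed. If $a>0$ then $q<1$, since $q=1$ would give $p(k)\ge p(1)/k$. Passing to the limit in (1) and in the constraint $\phi_0a\le q$ shows that each $\mathcal N_{\phi_0}$ is closed in $\mathcal P$.

A *population* is a probability measure $\Pi$ on $\mathcal P$. The law of $n$ replicates of a gene drawn from it is
$$M_n(\Pi)=\int p^{\otimes n}\,d\Pi(p).$$
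We identify populations on $\mathcal N$ with probability measures $\pi$ on $\Theta$.

### 2.2 The test statistic

The null hypothesis is that every $p_j$ belongs to $\mathcal N_{\phi_0}$, where $\phi_0=0$ gives the unrestricted model. We consider the designs
$$n\ge5\ \text{ and }\ \phi_0\ge0,\qquad\text{or}\qquad n=4\ \text{ and }\ \phi_0>0. \tag{2}$$

**Theorem 1.** *Assume (2). Let $\pi$ be a population on $\mathcal N_{\phi_0}$ and let $\Pi$ be any population. If $M_n(\Pi)=M_n(\pi)$, then $\Pi=\pi$.*

So the law of the replicates certifies both the negative binomial form and the joint distribution of means and dispersions.

Let $\widehat M$ be the empirical mass function of $Y_1,\dots,Y_P$ on $\mathbb N^n$, and define
$$D=\inf_\pi\big\|\widehat M-M_n(\pi)\big\|_{\ell^2},$$
where $\pi$ ranges over populations on $\mathcal N_{\phi_0}$. Computing $D$ is a convex least-squares problem. We reject at level $\alpha$ when
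$$\sqrt P\,D>1+\sqrt{\log(1/\alpha)}. \tag{3}$$

**Theorem 2.** *The test (3) has level at most $\alpha$ for every $P$. Under (2), it also has the following properties.*

*(a) If the $p_j$ are drawn independently from a population with $\Pi(\mathcal N_{\phi_0})<1$, the power tends to one as $P\to\infty$.*

*(b) For all $\varepsilon,B>0$ there is $\Delta=\Delta(\varepsilon,B,n,\phi_0)>0$ such that, for every $P$ and all $p_1,\dots,p_P$ with*
$$\frac1P\sum_j\sum_k k\,p_j(k)\le B,\qquad \frac1P\sum_j\operatorname{dist}(p_j,\mathcal N_{\phi_0})\ge\varepsilon,$$
*the type II error is at most $\exp\{-(\Delta\sqrt P-2-\sqrt{\log(1/\alpha)})_+^2\}$.*

Neither threshold in (2) can be lowered.

**Theorem 3.** *(a) There are a population $\Pi$ with $\Pi(\mathcal N)<1$ and a population $\pi$ on $\mathcal N$ such that $M_4(\Pi)=M_4(\pi)$.*

*(b) There are a population $\Pi$ with $\Pi(\mathcal N)=0$ and a population $\pi$ on $\mathcal N_{1/2}$ such that $M_3(\Pi)=M_3(\pi)$.*

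In each case the whole data set has the same law under $\Pi$ as under $\pi$. Every level-$\alpha$ test therefore has power at most $\alpha$ against $\Pi$, for every $P$.

#### 2.2.1 Library sizes and correlated genes

Binomial thinning with probability $\tau$ replaces $g(u)$ by $g(\tau u)$. It preserves the negative binomial form and the dispersion. Known unequal library sizes can thus be handled by thinning every sample to the smallest size.

If the genes form independent blocks of size at most $b$, the level statement and Theorem 2(b) hold with $\sqrt{P/b}$ in place of $\sqrt P$. The proof is the same, applied to blocks.

## 3 Properties of the test statistic

We first prove Theorem 1 and then deduce Theorem 2.

### 3.1 What four replicates provide

The starting point is a support property of pairs of replicates, proved in Section S.1.

**Lemma 1.** *Let $\nu$ be a finite signed measure on $\Theta$, and for $\operatorname{Re}u_1,\operatorname{Re}u_2>0$ put*
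$$\Phi(u_1,u_2)=\int g_\theta(u_1)g_\theta(u_2)\,d\nu(\theta).$$
*Let $c>0$. If $\Phi$ extends to a polynomially bounded holomorphic function on $\{\operatorname{Re}u_1,\operatorname{Re}u_2>-c\}$, then $\nu$ vanishes on $\{\lambda<c\}$. If $\Phi=0$, then $\nu=0$.*

In Sections 3.1 and 3.2 we assume $M_4(\Pi)=M_4(\pi)$, with $\pi$ on $\mathcal N$. We write $p$ for a random element with law $\Pi$, and $\mathbb E$ for the corresponding expectation.

Equality of the fourth-order laws says that the map
$$W:\ p_\theta(k)p_\theta(l)\longmapsto p(k)p(l)$$
preserves inner products between $L^2(\pi)$ and $L^2(\Pi)$. By Lemma 1, no nonzero element of $L^2(\pi)$ is orthogonal to all the functions on the left. So $W$ extends to a linear isometry $L^2(\pi)\to L^2(\Pi)$. This is the construction behind the representation theorem of Karhunen (1947). Dominated convergence gives
$$W\{g_\theta(u_1)g_\theta(u_2)\}=g(u_1)g(u_2) \tag{4}$$
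for $|1-u_1|,|1-u_2|\le1$. Below, $q$, $r$ and $\lambda$ are regarded as functions of $\theta$.

**Lemma 2.** *Suppose there is a random variable $Q\in[0,1]$ such that $W(qh)=Q\,W(h)$ for all $h\in L^2(\pi)$ vanishing at $\theta=0$. Then $\Pi=\pi$.*

*Proof.* By (1),
$$(k+1)p_\theta(k+1)p_\theta(l)-(l+1)p_\theta(l+1)p_\theta(k)=q\,(k-l)p_\theta(k)p_\theta(l).$$
The function $(k-l)p_\theta(k)p_\theta(l)$ vanishes at $\theta=0$. Applying $W$ shows that, almost surely, the same identities hold for $p$ with $Q$ in place of $q$. Choosing $l$ with $p(l)>0$ gives (1), so $p\in\mathcal N$. Lemma 1 applied to $\Pi-\pi$ then gives $\Pi=\pi$. ∎

When $\phi_0>0$, such a $Q$ can be found from four replicates. This is done in Section S.3, and it proves Theorem 1 for $n=4$. For the general case we need the following continuation, proved in Section S.2.

**Lemma 3.** *Almost surely, $g$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, and $g(u)=O\{(1+|u|)^2\}$ on each set*
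$$\{u:\ \operatorname{Re}u\ge-c,\ \operatorname{dist}(u,(-\infty,0])\ge\eta\},\qquad c,\eta>0 .$$
*Identity (4) holds for $\operatorname{Re}u_1,\operatorname{Re}u_2>0$.*

### 3.2 The fifth replicate

Assume now $M_5(\Pi)=M_5(\pi)$. We show that the tail rate
$$Q=\limsup_{k\to\infty}p(k)^{1/k}\in[0,1]$$
satisfies the hypothesis of Lemma 2. Fix $t\in(0,1)$.

*Step 1. If $h$ vanishes on $\{q\le t\}$, then $Wh=0$ almost surely on $\{Q<t\}$.*

Put $c=1/t-1$, so that $\{q>t\}=\{\lambda<c\}$. On $\{Q<t\}$, the series defining $g$ converges on a disc containing a neighborhood of $[-c,0]$. Together with Lemma 3, this shows that $g$ is holomorphic on $\{\operatorname{Re}u>-c\}$, with $|g(u)|\le K(1+|u|)^2$ there for a finite random $K$.

Let $A$ be any event contained in $\{Q<t,\ K\le K_0\}$, where $K_0$ is a constant. Put $\rho=W^*1_A$, with $W^*$ the adjoint of $W$. By (4),
$$\int g_\theta(u_1)g_\theta(u_2)\,\rho\,d\pi=\mathbb E\{1_A\,g(u_1)g(u_2)\}.$$
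The right side satisfies the hypothesis of Lemma 1, so $\rho=0$ on $\{q>t\}$. Hence $\mathbb E(1_AWh)=\int h\rho\,d\pi=0$. Since $A$ and $K_0$ are arbitrary, the claim follows.

*Step 2. If $h$ vanishes on $\{q>t\}$, then $Wh=0$ almost surely on $\{Q>t\}$.*

Equality of the fifth-order laws gives
$$\mathbb E\{p(k)\,|Wh|^2\}=\int p_\theta(k)\,|h|^2\,d\pi .$$
This holds first for finite combinations of products $p_\theta(l)p_\theta(l')$, and then for all $h\in L^2(\pi)$ by continuity.

Suppose $h$ is supported on $\{q\le t,\ \mu\le B\}$, and let $1<z<1/t$. On that set $\sum_kz^kp_\theta(k)=g_\theta(1-z)$ is bounded. All terms being nonnegative, we may sum over $k$ to obtain
$$\mathbb E\Big\{|Wh|^2\sum_kz^kp(k)\Big\}<\infty .$$
The series diverges on $\{Q>1/z\}$, so $Wh=0$ there. Letting $z\uparrow1/t$ and then $B\to\infty$ proves the claim.

*Step 3. Conclusion.*

If $t$ is not an atom of the law of $Q$, the two steps give
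$$W(1_{q>t}\,h)=1_{Q>t}\,Wh\qquad\text{for every }h\in L^2(\pi).$$
Riemann sums over such $t$ approximate $q=\int_0^11_{q>t}\,dt$ uniformly, and likewise $Q$. Thus $W(qh)=Q\,Wh$, and Lemma 2 completes the proof of Theorem 1 for $n\ge5$. ∎

### 3.3 Level and power

Let $\bar M$ be the expectation of $\widehat M$. Independence gives $\mathbb E\|\widehat M-\bar M\|_{\ell^2}^2\le1/P$. Changing one gene changes $\|\widehat M-\bar M\|_{\ell^2}$ by at most $\sqrt2/P$. The bounded differences inequality (McDiarmid, 1989) therefore yields
$$\Pr\big(\sqrt P\,\|\widehat M-\bar M\|_{\ell^2}>1+x\big)\le e^{-x^2},\qquad x\ge0. \tag{5}$$
Under the null, $D\le\|\widehat M-\bar M\|_{\ell^2}$, which gives the level.

For the power, suppose that $\Pi_i\to\Pi$ weakly and $\|M_n(\Pi_i)-M_n(\pi_i)\|_{\ell^2}\to0$, where the $\pi_i$ are populations on $\mathcal N_{\phi_0}$. We claim that $\Pi(\mathcal N_{\phi_0})=1$.

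Indeed $M_n(\pi_i)\to M_n(\Pi)$ pointwise, hence in $\ell^1$ by Scheffé's lemma. By Markov's inequality, a family of populations is tight whenever its laws $M_1$ are tight. So a subsequence of $\pi_i$ converges to a population $\pi$ on the closed set $\mathcal N_{\phi_0}$, and $M_n(\pi)=M_n(\Pi)$. Theorem 1 proves the claim.

Taking $\Pi_i=\Pi$ shows that, in (a), $\bar M=M_n(\Pi)$ is at positive distance from the null mixtures. In (b), $\bar M$ is $M_n$ of the empirical population of the $p_j$. The populations with mean count at most $B$ and $\int\operatorname{dist}(p,\mathcal N_{\phi_0})\,d\Pi\ge\varepsilon$ form a compact set. By the claim, their laws $M_n$ stay at some distance $\Delta>0$ from the null mixtures. Both statements now follow from (5) and the triangle inequality. ∎

## 4 Populations that mimic the negative binomial model

### 4.1 Three replicates

Let $m=k_1+k_2+k_3$ and $0<q_0<1$. We have
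$$\tfrac12\Big\{\prod_ik_i+\prod_i(k_i+2)\Big\}=\prod_i(k_i+1)+m+3,$$
and therefore
$$\frac12\int_0^{q_0}\Big\{\prod_ik_i+\prod_i(k_i+2)\Big\}q^{m+2}\,dq=\int_0^{q_0}\prod_i(k_i+1)\,q^{m+2}\,dq+q_0^{m+3}.$$
Both sides are summable over $\mathbb N^3$. Divide them by their common sum.

The right side is then $M_3(\pi)$ for a population of negative binomial genes with dispersions $1/2$ and $1$. The left side is $M_3(\Pi)$ for a population of genes with laws proportional to $kq^k$ or $(k+2)q^k$. None of these laws satisfies (1). This proves Theorem 3(b). ∎

### 4.2 Four replicates

By Theorem 1, an example with four replicates must involve arbitrarily small dispersions. We start from one gene that is not negative binomial and add genes that cancel its departure from the model. This leaves a remainder built from laws with a larger shape $r$, which we cancel in turn. The difficulty is to keep every added law nonnegative while making the series converge.

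Fix $0<\delta\le1$ and let $I=[2,2+\delta)$. For integers $j\ge1$ and $z\in I$, put
$$e_{j,z}(k)=\frac{(k+j)!}{k!}\,z^{-k-j-1}.$$
This is a multiple of the negative binomial law with $r=j+1$ and $q=1/z$. Its total mass is $j!\,(z-1)^{-j-1}\le j!$, and
$$\partial_ze_{j,z}=-e_{j+1,z}. \tag{6}$$
For a symmetric finite signed measure $T$ on $I^4$, define
$$[T]_j=\int e_{j,z_1}\otimes e_{j,z_2}\otimes e_{j,z_3}\otimes e_{j,z_4}\,dT(z)\in\ell^1(\mathbb N^4).$$
Let $L_j(z)=z^{-j}$ and $R_j(z)=(2+\delta-z)^{-j}$. With $z_{(1)}\le\dots\le z_{(4)}$ the sorted coordinates, set
$$w_j(z)=L_j(z_{(1)})L_j(z_{(2)})R_j(z_{(3)})R_j(z_{(4)}),\qquad\|T\|_j=\int w_j\,d|T| .$$
Since $w_j\ge(9\delta^2)^{-j}$,
$$\|[T]_j\|_{\ell^1}\le(j!)^4\,|T|(I^4)\le(j!)^4(9\delta^2)^j\,\|T\|_j. \tag{7}$$
The cancellation step is the following lemma, proved in Section S.4.

**Lemma 4.** *There is a constant $C$, independent of $j$ and $\delta$, such that every $T$ with $\|T\|_j<\infty$ admits a decomposition*
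$$[T]_j=\int p^{\otimes4}\,d\Lambda(p)+[N]_j+[T']_{j+1}, \tag{8}$$
*where $\Lambda$ is a finite positive measure on $\mathcal P$, the signed measure $N$ is supported on the diagonal $\{z_1=z_2=z_3=z_4\}$, and*
$$\|N\|_j+j^4\|T'\|_{j+1}\le C\|T\|_j .$$

*Proof of Theorem 3(a).* Choose $\delta$ with $9C\delta^2<1$. Let $p_*\in\mathcal P$ be proportional to $e_{1,a}+e_{1,b}$, for distinct $a,b\in I$. Its generating function has two poles, so $p_*\notin\mathcal N$.

Choose a finitely supported $T_1$ with $[T_1]_1=-p_*^{\otimes4}$. Apply Lemma 4 repeatedly, obtaining $\Lambda_j$, $N_j$ and $T_{j+1}$ from $T_j$. Then
$$\|T_j\|_j\le \frac{C^{j-1}}{\{(j-1)!\}^4}\,\|T_1\|_1 .$$
Because $N_j$ is diagonal, $[N_j]_j=\int p_\theta^{\otimes4}\,d\nu_j$ for a signed measure $\nu_j$ on $\mathcal N$. By (7), both $\|[T_j]_j\|_{\ell^1}$ and the total variation of $\nu_j$ are $O\{j^4(9C\delta^2)^j\}$. By (8), so is the mass of $\Lambda_j$.

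Hence $\Lambda=\sum_j\Lambda_j$ and $\nu=\sum_j\nu_j$ are finite. Summing (8) over $j$ and writing $\nu=\nu^+-\nu^-$ gives
$$p_*^{\otimes4}+\int p^{\otimes4}\,d(\Lambda+\nu^+)=\int p_\theta^{\otimes4}\,d\nu^- .$$
After normalization, the right side is $M_4$ of a population on $\mathcal N$. The left side is $M_4$ of a population with an atom at $p_*$. ∎

## 5 Discussion

A large number of genes can stand in for a large number of replicates when checking the negative binomial assumption, but only from five replicates on. A floor on the dispersion saves one replicate, and by Theorem 3(b) no more than one when the floor is at most $1/2$. With triplicates, the model can fit perfectly although no gene follows it. This supports the use of procedures that do not depend on the model, which is the position of Agniel and Hejblum (2017).

Three limitations should be noted. First, the constant $\Delta$ in Theorem 2 comes from compactness. We do not know how many genes are needed for a given power, and we have not studied the test numerically. Second, the example with four replicates has a positive fraction of non-negative-binomial genes, but we do not claim that this fraction is large. Third, our alternatives are arbitrary count laws. If they are restricted to mixed Poisson laws, Theorems 1 and 2 still apply, but the minimal number of replicates may be smaller. We leave that question open.

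## Supplementary Material

### S.1 Proof of Lemma 1

The function $\Phi$ is the Laplace transform of the finite signed measure $m=\int\gamma_\theta^{\otimes2}\,d\nu$. For $\psi\in C_c^\infty((0,\infty)^2)$, let $\tilde\psi(u)=\iint\psi(x,y)e^{u_1x+u_2y}\,dx\,dy$. Fourier inversion gives
$$\int\psi\,dm=\frac1{(2\pi i)^2}\iint_{\operatorname{Re}u_1=\operatorname{Re}u_2=1}\tilde\psi\,\Phi\;du_1\,du_2 .$$
For $0<c'<c$, move both contours to real part $-c'$. There $\tilde\psi$ is a Fourier transform of $e^{-c'(x+y)}\psi$. The polynomial bound on $\Phi$ thus gives, for some $C$ and $d$ independent of $\psi$,
$$\Big|\int\psi\,dm\Big|\le C\sum_{|\kappa|\le d}\big\|e^{-c'(x+y)}\partial^\kappa\psi\big\|_{L^1}. \tag{9}$$

Take $\varphi,\chi\in C_c^\infty(0,1)$, with $\varphi\ge0$ and $\varphi\neq0$. For $s\ge3$, let
$$\psi_s(x,y)=(x-y)_+\,\varphi(x+y-s)\,\chi(xy).$$
On its support $(x-y)^2\ge5$. So $\psi_s$ is smooth, and it integrates to zero against $\gamma_\theta^{\otimes2}$ when $\beta=0$. When $\beta>0$, changing variables to $(x+y,\,xy)$ gives $\int\psi_s\,d\gamma_\theta^{\otimes2}=e^{-\lambda(s-3)}h_\chi(\theta)$, where
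$$h_\chi(\theta)=\omega(\theta)\int_0^1\chi(v)v^{r-1}\,dv,\qquad \omega(\theta)=\frac{\lambda^{2r}e^{-3\lambda}}{\Gamma(r)^2}\int_0^1\varphi(x)e^{-\lambda x}\,dx>0 .$$
Note that $|h_\chi|\le\sup|\psi_3|$. The derivatives of $\psi_s$ and the area of its support grow at most polynomially in $s$. So (9) yields, for every $c''<c$,
$$\int_{\beta>0}e^{-\lambda s}h_\chi\,d\nu=O(e^{-c''s})\qquad(s\to\infty).$$

A finite signed measure on $[0,\infty)$ whose Laplace transform is $O(e^{-c''s})$ vanishes on $[0,c'')$. To see this classical fact, multiply the transform by $e^{c''s}$. The product is bounded on the right half-plane, by the Phragmén–Lindelöf principle in each quadrant, and the Paley–Wiener theorem then gives the support.

Hence $\int_{\lambda\in A}h_\chi\,d\nu=0$ for every Borel set $A\subset(0,c)$. The function $\omega$ is bounded on $\{\lambda<c\}$ and $\chi$ is arbitrary, so $\int_{\lambda\in A}v^r\omega\,d\nu=0$ for all $v\in(0,1)$. By uniqueness of Laplace transforms in $r$, the measure $\omega\nu$ vanishes on all rectangles in $(r,\lambda)$ with $\lambda<c$. Thus $\nu$ vanishes on $\{\lambda<c\}$.

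If $\Phi=0$, this holds for every $c$, so $\nu$ is carried by the Poisson laws. Then $\int e^{-\mu(u_1+u_2)}\,d\nu=0$, and $\nu=0$. ∎

### S.2 Proof of Lemma 3

**Lemma 5.** *Let $\Omega\subset\mathbb C^d$ be open. Let $H(\zeta,\theta)$ be holomorphic in $\zeta\in\Omega$ and Borel in $\theta$, with $|H(\zeta,\theta)|\le B(\zeta)$ for a positive continuous $B$. Then $\zeta\mapsto W\{H(\zeta,\cdot)\}$ has a version with holomorphic paths. If $d=1$ and $\log B$ is Lipschitz, this version is almost surely $O\{B(\zeta)(1+|\zeta|)^2\}$ on every set at positive distance from $\mathbb C\setminus\Omega$.*

*Proof.* Consider a closed polydisc in $\Omega$ with center $\zeta_0$ and radius $2\epsilon$. The Taylor coefficients of $H$ satisfy $|h_\kappa|\le C(2\epsilon)^{-|\kappa|}$, so $\mathbb E\sum_\kappa|Wh_\kappa|\epsilon^{|\kappa|}<\infty$. Thus $\sum_\kappa (Wh_\kappa)(\zeta-\zeta_0)^\kappa$ is a holomorphic version on the polydisc of radius $\epsilon$. Countably many such polydiscs cover $\Omega$, and the versions agree almost surely on overlaps.

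If $d=1$, then $\int_\Omega|WH|^2B^{-2}(1+|\zeta|)^{-4}$, taken with respect to area, has finite expectation. The mean value inequality on discs of a fixed radius gives the bound. ∎

Since $|g_\theta(u)|\le1$ for $\operatorname{Re}u>0$, Lemma 5 extends $g=W(g_\theta)$ to the right half-plane. The identity theorem extends (4) as well.

Now fix rational $c,\eta>0$ and consider the connected open set
$$\Omega=\{\operatorname{Re}u>0\}\cup\{\operatorname{Re}u>-c,\ |\operatorname{Im}u|>\eta\}.$$
For $b\ge\max(2c,\,4c^2/\eta)$ and $u\in\Omega$, we have $|1+\beta u|(1+\beta b)\ge1$. This is clear when $\operatorname{Re}u>0$. Otherwise the product is at least $(1-\beta c)(1+2\beta c)\ge1$ if $\beta\le1/(2c)$, and at least $\beta^2\eta b\ge1$ if $\beta>1/(2c)$.

Hence $|g_\theta(u)g_\theta(b)|\le1$ on $\Omega$. The same bound holds for Poisson laws, because $\operatorname{Re}u+b>0$. As $g\not\equiv0$, some rational $b$ in this range has $g(b)\ne0$. Then $W\{g_\theta(u)g_\theta(b)\}/g(b)$ extends $g$ to $\Omega$, with the bound of Lemma 5. Letting $c$ and $\eta$ range over the positive rationals proves Lemma 3. ∎

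### S.3 Four replicates with a floor on the dispersion

Assume $M_4(\Pi)=M_4(\pi)$, with $\pi$ on $\mathcal N_{\phi_0}$ and $\phi_0>0$. We restrict $\Theta$ accordingly, so that $r\le\bar r=1/\phi_0$. For $\operatorname{Re}x>0$, $\operatorname{Re}s>0$ and $w\in\mathbb C$, let
$$f_\theta(x)=\frac{(\lambda x)^re^{-\lambda x}}{\Gamma(r)},\qquad H_\theta(s,w)=\frac{\lambda^{2r}}{\Gamma(r)^2}\,e^{rw-\lambda s},$$
and set both to zero at $\theta=0$. Maximizing over $\lambda$ gives
$$|f_\theta(x)|\le C\Big(\frac{|x|}{\operatorname{Re}x}\Big)^{\bar r},\qquad |H_\theta(s,w)|\le C\{1+(\operatorname{Re}s)^{-2\bar r}\}\,e^{\bar r|\operatorname{Re}w|}. \tag{10}$$
Let $f=W(f_\theta)$ and $\Psi=W(H_\theta)$ be the holomorphic versions from Lemma 5.

*Step 1. Factorization.*

Let $V$ be the real span of the functions $p_\theta(k)$. The identity $W(h_1h_2)=W(h_1)W(h_2)$ holds on $V$, and hence on its closure in $L^4(\pi)$.

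For $x>0$, the function $f_\theta(x)$ lies in that closure. Indeed, suppose $\rho\in L^{4/3}(\pi)$ annihilates $V$. Then $\int\gamma_\theta\,\rho\,d\pi$ has zero Laplace transform. So its continuous density $x^{-1}\int f_\theta(x)\rho\,d\pi$ on $(0,\infty)$ vanishes, and the Hahn–Banach theorem applies. Therefore, almost surely,
$$f(x)f(y)=\Psi(x+y,\log xy)\qquad\text{for all }x,y>0. \tag{11}$$
If $f\equiv0$, then $\Psi\equiv0$, and we put $\lambda_0=0$. In Steps 2 to 4 we work with a path for which $f\not\equiv0$.

*Step 2. Continuation around the origin.*

Put $F(\xi)=f(e^\xi)$. There are arbitrarily large $y>0$ with $f(y)\neq0$. For such $y$, the formula $\Psi(e^\xi+y,\,\xi+\log y)/f(y)$ extends $F$ to $\{\operatorname{Re}\xi<\log y\}$. So $F$ is entire.

The set $\{(x,y):xy\neq0,\ \operatorname{Re}(x+y)>0\}$ is connected, and it contains small loops around each coordinate axis. Its preimage under $(\xi,\zeta)\mapsto(e^\xi,e^\zeta)$ is therefore connected. So (11) extends to
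$$F(\xi)F(\zeta)=\Psi(e^\xi+e^\zeta,\ \xi+\zeta)\qquad\text{whenever }\operatorname{Re}(e^\xi+e^\zeta)>0 .$$
In particular $F(\xi+2\pi i)F(\zeta)=F(\xi)F(\zeta+2\pi i)$. Thus $F(\xi+2\pi i)$ is a nonzero constant multiple of $F(\xi)$. We can write $F(\xi)=e^{r_0\xi}G(e^\xi)$, with $r_0\in\mathbb C$ and $G$ holomorphic on $\mathbb C\setminus\{0\}$. Consequently
$$\Psi(s,w)=e^{r_0w}G(x)G(y)\qquad\text{when }x+y=s,\ xy=e^w .$$

*Step 3. Growth.*

Fix a rational $s>0$. The function $e^{-r_0w}\Psi(s,w)$ is a holomorphic function of $v=e^w\neq0$. By (10) and Lemma 5, it grows at most polynomially as $v\to0$ and as $v\to\infty$. It is therefore a Laurent polynomial in $v$, and $G(x)G(s-x)$ is a rational function of $x$.

It follows that $G$ has finitely many zeros and at most a pole at the origin. After changing $r_0$ by an integer, $G=Ae^{J}$, where $A$ is a polynomial with $A(0)\neq0$ and $J$ is entire. The function $e^{J(x)+J(s-x)}$ is rational, entire and zero-free, so it is constant. Differentiating at $x=0$ gives $J'(s)=J'(0)$ for every rational $s>0$, so $J$ is affine. Absorbing a constant into $A$, we obtain
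$$f(x)=x^{r_0}A(x)e^{-\lambda_0x}.$$
Since $f$ is real on $(0,\infty)$, so is $\lambda_0=-\lim_{x\to\infty}f'(x)/f(x)$.

*Step 4. Removing the polynomial.*

We have $\Psi(s,0)=e^{-\lambda_0s}A(x)A(1/x)$, where $s=x+1/x$. As $A(0)\ne0$, the product $A(x)A(1/x)$ is a polynomial in $s$ of the same degree as $A$. By (10) and Fatou's lemma, almost surely
$$\liminf_{k\to\infty}|\Psi(1+ik,0)|<\infty\qquad\text{and}\qquad\liminf_{k\to\infty}|\Psi(k,0)|<\infty .$$
The first bound forces $A$ to be constant, and the second forces $\lambda_0\ge0$.

*Step 5. Conclusion.*

On almost every path, $\Psi(s+\tau,w)=e^{-\lambda_0\tau}\Psi(s,w)$ for all $\tau\ge0$. Since $q=\int_0^\infty e^{-\tau}e^{-\lambda\tau}\,d\tau$,
$$W\{qH_\theta(s,w)\}=\int_0^\infty e^{-\tau}\Psi(s+\tau,w)\,d\tau=\frac{1}{1+\lambda_0}\,W\{H_\theta(s,w)\}.$$
By uniqueness of Laplace transforms in $(r,\lambda)$, the functions $H_\theta(s,w)$ span a dense subspace of the functions in $L^2(\pi)$ that vanish at $\theta=0$. Lemma 2 applies with $Q=1/(1+\lambda_0)$. ∎

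### S.4 Proof of Lemma 4

Say that $T$ *costs at most* $c$ if it has a decomposition (8) with $\|N\|_j+j^4\|T'\|_{j+1}\le c$. Such bounds add under sums and scale under positive multiples. We drop the index $j$ from $L$, $R$, $w$ and the norm. All implied constants are absolute.

Identify finitely supported symmetric measures with quartic forms in commuting symbols $X_z$, $z\in I$. The monomial $X_{z_1}X_{z_2}X_{z_3}X_{z_4}$ stands for the symmetrized point mass at $z$, and its norm is $w(z)$. It suffices to show that each monomial, with either sign, costs $O(w(z))$. The constructions below are Borel in $z$, so they can then be integrated against $|T|$.

Two cases are immediate:

- $\pm X_z^4$ costs at most its norm, by placing it in $N$.
- $(\sum_z c_zX_z)^4$ costs nothing if $\sum_z c_ze_{j,z}$ is a nonnegative sequence, by placing it in $\Lambda$.

Note also that $L$ decreases and $R$ increases. Hence, for any ordering of the coordinates,
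$$L(z_1)L(z_2)R(z_3)R(z_4)\le w(z). \tag{12}$$

*Step 1. Forms with vanishing marginal.*

Let $\partial=\sum_z\partial/\partial X_z$. We claim that if $\partial T=0$, then $T$ costs at most $6\|T\|$.

The condition $\partial T=0$ says that summing $T$ over any one coordinate gives zero. By (6), $e_{j,z}=e_{j,2}-\int_I1_{y<z}\,e_{j+1,y}\,dy$. Substitute this into each factor of $[T]_j$. The terms containing $e_{j,2}$ vanish. So $[T]_j=[T']_{j+1}$, where $T'$ has density
$$T'(y)=T\{z:\ z_i>y_i\text{ for all }i\}.$$
Reversing any one of these inequalities changes only the sign, again because the marginals vanish. Thus
$$|T'(y)|\le|T|\{z:\ z_1\le y_1,\ z_2\le y_2,\ z_3>y_3,\ z_4>y_4\}.$$
Integrate this against $w_{j+1}$ over the region $\max(y_1,y_2)\le\min(y_3,y_4)$, which is one of six symmetric regions covering $I^4$. We have
$$\int_z^{2+\delta}L_{j+1}\le \frac{L(z)}{j},\qquad\int_2^zR_{j+1}\le \frac{R(z)}{j}.$$
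Together with (12), this gives $j^4\|T'\|_{j+1}\le6\|T\|$.

For $T=\pm(X_a-X_b)^4$ with $a<b$, the measure $T'$ is $\pm$ Lebesgue measure on $[a,b]^4$. The same calculation then gives the sharper cost
$$6\{L(a)-L(b)\}^2\{R(b)-R(a)\}^2. \tag{13}$$

*Step 2. Monomials with a triple point.*

Let $a<b$, and write
$$x=X_a,\quad y=X_b,\quad \ell=\frac{L(a)}{L(b)}>1,\quad\rho=\frac{R(b)}{R(a)}>1,\quad w_0=L(b)^2R(a)^2 .$$
The norms of $x^4$, $x^3y$, $xy^3$ and $y^4$ are $\ell^2w_0$, $\ell^2\rho w_0$, $\ell\rho^2w_0$ and $\rho^2w_0$, respectively.

Since $e_{j,a}(k)/e_{j,b}(k)=(b/a)^{k+j+1}\ge\ell$, the form $(x+ty)^4$ costs nothing for $t\ge-\ell$. Consider the identity
$$4t(1+t)(x^3y+t\,xy^3)=(x+ty)^4-t^2(x-y)^4-(1-t^2)(x^4-t^2y^4).$$
Let $t\ge-\ell$ with $t\notin\{0,-1\}$. By (13), the form $\operatorname{sign}\{t(1+t)\}\,(x^3y+t\,xy^3)$ costs at most
$$w_0\left\{\frac{3|t|}{2|1+t|}(\ell-1)^2\rho^2+\frac{|1-t|}{4|t|}(\ell^2+t^2\rho^2)\right\}.$$
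Put $\sigma=1/(2\rho)$. Taking $t=\pm\ell$ and then $t=\pm\sigma$ shows that

- $x^3y\pm\ell\,xy^3$ costs $O(\ell^2\rho^2w_0)$;
- $\pm x^3y+\sigma\,xy^3$ costs $O(\ell^2\rho\,w_0)$.

Adding $-x^3y+\sigma xy^3$ to the forms in the first line gives $(\sigma\pm\ell)xy^3$. As $\sigma\le\ell/2$, both $xy^3$ and $-xy^3$ cost $O(\ell\rho^2w_0)$. Adding $-\sigma xy^3$ to the forms in the second line then shows that $\pm x^3y$ costs $O(\ell^2\rho w_0)$. In each case the cost is at most a constant times the norm.

*Step 3. Lifting cubic forms.*

Give the cubic monomial $X_aX_bX_c$, with $a\le b\le c$, the norm $w(a,b,b,c)$. Extend this to cubic forms as a weighted $\ell^1$ norm. Deleting one point from $z$ leaves a sorted triple with $a\ge z_{(1)}$, $z_{(2)}\le b\le z_{(3)}$ and $c\le z_{(4)}$. Hence
$$\|\partial T\|\le4\|T\| .$$

We claim that every cubic form $S$ equals $\partial T_S$ for a quartic form $T_S$ whose norm and cost are both $O(\|S\|)$. It is enough to treat signed monomials.

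For $S=\pm X_a^3$, take $T_S=\pm X_a^4/4$. For $S=\pm X_a^2X_b$, with $a\ne b$ in either order, take $T_S=\pm(X_a^3X_b/3-X_a^4/12)$ and use Step 2.

For $S=\pm X_aX_bX_c$ with $a<b<c$, let
$$Z=\alpha_1X_a+X_b+\alpha_2X_c,\qquad \alpha_1=\frac{L(b)}{L(a)},\qquad\alpha_2=\pm\frac{R(b)}{2R(c)},$$
where $\alpha_2$ has the sign of $S$. Since $e_{j,c}\le e_{j,b}$ and $|\alpha_2|\le1/2$, the form $Z^4$ costs nothing. The bound
$$w(z)\le L(b)^2R(b)^2\prod_{i=1}^4\max\Big\{\frac{L(z_i)}{L(b)},\frac{R(z_i)}{R(b)}\Big\}$$
gives $\|Z^4\|\le(5/2)^4L(b)^2R(b)^2$. Moreover,
$$\partial Z^4=4(1+\alpha_1+\alpha_2)Z^3=\kappa S+S',\qquad\kappa=24(1+\alpha_1+\alpha_2)\,\alpha_1|\alpha_2| .$$
Here every monomial of $S'$ has a repeated point, and $\|S'\|\le4\|Z^4\|$. So $T_{-S'}$ is already defined, and we may take
$$T_S=(Z^4+T_{-S'})/\kappa .$$
Its norm and cost are $O\{L(b)^2R(b)^2/\kappa\}$. This is $O(\|S\|)$, because $\kappa\ge12\alpha_1|\alpha_2|$ and $L(b)^2R(b)^2/(\alpha_1|\alpha_2|)=2\|S\|$.

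*Step 4. Conclusion.*

For any quartic form $T$, write $T=T_{\partial T}+(T-T_{\partial T})$. The first term costs $O(\|T\|)$ by Step 3. The second has norm $O(\|T\|)$ and is annihilated by $\partial$, so it costs $O(\|T\|)$ by Step 1. Finally, (7) and (8) bound the mass of $\Lambda$ by a multiple of $\|T\|$, so $\Lambda$ remains finite after integration over monomials. ∎
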